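# TOTAL DUAL INTEGRALITY OF MATCHINGS IN LOCALLY FINITE GRAPHINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

By the theorem of Cunningham and Marsh, the maximum weight of a matching in a finite graph with integer weights is the minimum cost of a nested integer cover by vertices and vertex sets. We extend this to every locally finite measure-preserving Borel graph on a standard probability space, with nonnegative integer Borel weights. The supremum over Borel matchings equals the minimum over Borel covers, and when this value is finite it is attained by a canonical nested integer cover. Infinite vertex sets have to be admitted, and the supremum need not be attained. As an application we obtain a finite totally dual integral system for the invariant random matchings of any regular covering of a finite graph.

KEY WORDS & PHRASES: *matching, total dual integrality, graphing, mass transport.*

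## 1. INTRODUCTION

[Graphs are simple and undirected, and may be infinite. $\mathbb Z_+$ is the set of nonnegative integers. Sets of edges are identified with their characteristic functions.]

EDMONDS [7] described the convex hull of the matchings of a finite graph $G=(V,E)$ as follows.

(1.1) *It consists of the functions* $x\ge0$ *on* $E$ *with*

(i) $\sum_{e\ni v}x_e\le1$ *for every vertex* $v$,

(ii) $\sum_{e\subseteq U}x_e\le\lfloor |U|/2\rfloor$ *for every finite* $U\subseteq V$.

CUNNINGHAM & MARSH [6] showed that this system is totally dual integral. We use their result in the form of theorem 2 of SCHRIJVER & SEYMOUR [14].

(1.2) *Let* $G$ *be finite and* $w\in\mathbb Z^E$. *The maximum weight of a matching is the minimum of* $\sum_v y_v+\sum_U t_U\lfloor |U|/2\rfloor$ *over nonnegative integer* $y,t$ *with* $y_u+y_v+\sum_{U\ni u,v}t_U\ge w_{uv}$ *for all edges* $uv$. *The minimum is attained with* $t$ *nested.*

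[*Nested* means that any two sets in the support of $t$ are disjoint or comparable.]

Our purpose is to remove the finiteness of $G$ from (1.2), with counting replaced by a measure.

[A *graphing* is a locally finite graph $G=(V,E)$ such that $(V,\mu)$ is a standard Borel probability space, $E$ is Borel, and

$$(1)\qquad \int\sum_u f(v,u)\,d\mu(v)=\int\sum_u f(u,v)\,d\mu(v)$$

for every Borel $f\ge0$, where $u$ runs through the component of $v$. By (1), the components meeting a null set have a null union. Finite graphs with the uniform measure are graphings, and so are the orbit graphs of measure-preserving actions of finitely generated groups.]

Fix a graphing and a Borel function $w:E\to\mathbb Z_+$. For Borel $x\ge0$ put

$$wx=\tfrac12\int\sum_{e\ni v}w_ex_e\,d\mu(v).$$

Let $\nu$ be the supremum of $wM$ over all Borel matchings $M$, and let $P$ be the set of Borel $x\ge0$ satisfying (i) and (ii).

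A *partition* $R$ is a Borel equivalence relation on $V$ whose classes $R(v)$ lie inside components. A *cover* consists of a Borel function $y:V\to\mathbb Z_+$ and partitions $R_1,R_2,\dots$ such that

$$(2)\qquad y_u+y_v+|\{k\mid u\in R_k(v)\}|\ \ge\ w_{uv}\quad\text{for all } uv\in E.$$

It is *nested* if each $R_{k+1}$ refines $R_k$. With $\gamma(s)=\lfloor s/2\rfloor/s$ and $\gamma(\infty)=\frac12$, its *cost* is

$$(3)\qquad \int\Big(y_v+\sum_{k\ge1}\gamma(|R_k(v)|)\Big)\,d\mu(v).$$

In section 3 we prove:

(1.3) *In every locally finite graphing with Borel weights in* $\mathbb Z_+$ *and with* $\nu<\infty$, *the minimum cost of a cover exists and equals* $\nu$. *It is attained by a nested cover.*

If $\nu=\infty$, every cover has infinite cost. For finite $G$, (1.3) is (1.2) divided by $|V|$. We need no bound on the degrees or the weights, and no amenability or expansion. Note that (1.3) is not simply a limit of finite statements, since weak limits of integer functions need not be integer-valued. Indeed, the corresponding extension of König's theorem is false, as the example in section 3 shows.

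Several extensions of (1.2) keep the graph finite and enlarge the class of constraints. Examples are the path-matchings of CUNNINGHAM & GEELEN [5] and the recent parity certificates of MÖMKE [12] for vertex functions with an exchange property. Our result goes in another direction and does not contain these. Weighted matchings in a single infinite graph, without measurability, were studied by AHARONI, BERGER, GEORGAKOPOULOS & SPRÜSSEL [1].

The closest work in the measured setting concerns $w\equiv1$. ELEK & LIPPNER [8] constructed nearly maximum Borel matchings. BORDENAVE, LELARGE & SALEZ [4] studied the matching ratio of local limits and computed it for Galton–Watson trees. BENCS & MÉSZÁROS [3] extended the Gallai–Edmonds decomposition to unimodular random graphs of bounded degree. We know of no earlier weighted min-max theorem for general graphings.

The proof uses (1.2). We first find a random matching which no finite change improves. We then compute an integer dual solution from it by an explicit formula, and show that the outcome is not random. The idea of reading a canonical dual from the losses caused by deleting single vertices comes from the finite theory of SEBŐ [15] and of GABOW & SANKOWSKI [9]. Comparing two invariant matchings through a certificate for one of them is in the spirit of ALDOUS [2].

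## 2. TWO LEMMAS ON RANDOM MATCHINGS

The first definitions apply to any graph with weights in $\mathbb Z_+$. If $M$ and $N$ are matchings with $M\triangle N$ finite, we call $N$ a *modification* of $M$. Its *gain* is $\sum_{N\setminus M}w_e-\sum_{M\setminus N}w_e$, and its *loss* is minus its gain. $M$ is *unimprovable* if no modification has positive gain.

Given $y:V\to\mathbb Z_+$, put $r_{uv}=w_{uv}-y_u-y_v$. For $k\ge1$ let $G_k$ be the spanning subgraph formed by the edges with $r_e\ge k$. We say that $y$ *certifies* $M$ if

(C1) $y_v=0$ whenever $M$ misses $v$;

(C2) $r_e\ge0$ for all $e\in M$;

(C3) for each $k\ge1$, each component of $G_k$ has at most one vertex missed by $M\cap G_k$.

Now let $G$ be a graphing. A *random matching* $M$ assigns to each component a probability distribution on its matchings, such that $\Pr[F\subseteq M]$ is a Borel function of $F$. Here $F$ ranges over the finite edge sets contained in a component. We write $wM$ for the expected weight. "Almost surely" means with probability one in the component of almost every vertex.

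Everything we compute from one random matching, or from two independent ones, is obtained from the events $F\subseteq M$ by countably many operations. Expectations of such quantities are therefore Borel, and (1) applies to them.

The first lemma uses the method of simultaneous local improvements of [8].

<u>LEMMA 1</u>. *If* $\nu<\infty$, *there is an almost surely unimprovable random matching* $M$ *with* $wM\le\nu$.

PROOF. Take Borel matchings $M_n$ with $wM_n\to\nu$. Using a Borel linear order of $V$, enumerate the finite edge sets in the component of $v$ as $F_1(v),F_2(v),\dots$, in a Borel way and with repetitions allowed. The functions

$$(v,i)\mapsto2^{-i}\,\mathbf 1[F_i(v)\subseteq M_n]$$

form a bounded sequence in the Hilbert space $L^2(V\times\mathbb N)$. By weak compactness and Mazur's lemma, some sequence of convex combinations of its tails converges in norm. Passing to a subsequence, we may assume that it converges almost everywhere.

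Regard these combinations as random matchings $M'_n$. The matchings of a component form a compact space, and on almost every component all the probabilities $\Pr[F\subseteq M'_n]$ converge. So the laws of $M'_n$ converge weakly there, and the limits define a random matching $M$. On the remaining components let $M$ be empty. Local finiteness and Fatou's lemma give $wM\le\nu$.

Call $v$ *$d$-bad* for a matching if some modification with positive gain changes only edges inside the ball of radius $d$ around $v$. This event depends on finitely many edges. A locally finite Borel graph has a Borel colouring with countably many colours [10]. Hence $V$ is a countable union of Borel sets $A$ whose points are at mutual distance more than $2d$.

Fix such an $A$. The balls around its points are disjoint, so we can improve $M_n$ around all $d$-bad points of $A$ at once, taking in each ball the first improvement in a Borel order. Each improvement gains at least 1. By (1),

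$$\mu\{v\in A\mid v\text{ is $d$-bad for }M_n\}\le\nu-wM_n\to0 .$$

The corresponding expectation for $M'_n$ also tends to 0. By bounded convergence, almost every $v\in A$ is $d$-bad for $M$ with probability 0. Since there are only countably many pairs $(d,A)$, the lemma follows. □

We turn to weak duality. Let $x\in P$ and let $(y,R_1,R_2,\dots)$ be a cover. By (1) and (2),

$$wx\le\int y_v\sum_{e\ni v}x_e\,d\mu(v)+\sum_k\int\tfrac12\sum_{u\in R_k(v)}x_{uv}\,d\mu(v).$$

On an infinite class the last integrand is at most $\frac12$, by (i). On a finite class $U$ it may be replaced by its average over $U$, by (1), and this average is at most $\gamma(|U|)$, by (ii). Therefore

$$(4)\qquad wx\le\text{the cost of the cover.}$$

Any Borel $y:V\to\mathbb Z_+$ determines a nested cover, in which the classes of $R_k$ are the components of $G_k$. Let $c(y)$ be its cost. If $y$ is computed from a random matching, $c(y)$ denotes the expected cost.

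<u>LEMMA 2</u>. *Let* $N$ *be a random matching with* $wN<\infty$. *Let* $y:V\to\mathbb Z_+$ *be Borel, or computed from* $N$, *or computed from a random matching independent of* $N$. *Then* $wN\le c(y)$, *with equality if and only if* $y$ *almost surely certifies* $N$. *In that case, almost surely,* $N\cap G_k$ *misses no vertex of any infinite component of* $G_k$.

PROOF. For each edge we have $w_{uv}\le y_u+y_v+|\{k\ge1\mid r_{uv}\ge k\}|$, with equality exactly when $r_{uv}\ge0$. By (1),

$$wN\le\mathbb E\int\Big(y_v\,\mathbf 1[N\text{ covers }v]+\tfrac12\sum_k\mathbf 1[N\cap G_k\text{ covers }v]\Big)d\mu(v).$$

Averaging over the finite components of $G_k$, as above, shows that the right side is at most $c(y)$. Equality holds throughout if and only if, almost surely, (C1) and (C2) hold and $N\cap G_k$ misses at most one vertex in each finite component of $G_k$ and none in each infinite one.

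It remains to see that, almost surely, no infinite component has exactly one missed vertex. Let every vertex of such a component send mass 1 to the missed vertex. Each vertex sends at most 1, while the missed vertex receives infinite mass. By (1), this happens with probability 0. □

## 3. MAXIMUM WEIGHTED BOREL MATCHINGS

Theorem 1 below involves no measure. It gives a certificate for an unimprovable matching by a formula that contains no choices, and it will serve as a lemma for theorem 2. We need three facts about certificates.

(5) *In any graph, a certified matching is unimprovable.*

Let $y$ certify $M$ and let $N$ be a modification. By (C2) its gain is at most

$$\sum_v y_v\big(\deg_Nv-\deg_Mv\big)+\sum_k\big(|(N\setminus M)\cap G_k|-|(M\setminus N)\cap G_k|\big).$$

The first sum is nonpositive by (C1). A positive term in the second sum would give a finite augmenting path for $M\cap G_k$ in $G_k$, contrary to (C3).

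(6) *If* $uv$ *belongs to a certified matching, then* $u$ *and* $v$ *lie in different components of* $G_{r_{uv}+1}$.

This is immediate from (C2) and (C3).

(7) *In a finite graph, some* $y$ *certifies all matchings of maximum weight.*

Take optimal $y,t$ as in (1.2), with $t$ nested. Arrange $t_U$ copies of each nonempty $U$ in a forest by inclusion, with the maximal members on level 1. Members on one level are disjoint, and an edge lies in a member of level $k$ exactly when it lies in at least $k$ members. So each component of $G_k$ is a single vertex or lies in a member of level $k$.

Let $M$ have maximum weight. By complementary slackness, (C1) holds, $r_e$ is the number of members containing $e$ for every $e\in M$, and every member $U$ contains $\lfloor|U|/2\rfloor$ edges of $M$. This gives (C2) and (C3), and proves (7).

Now let $M$ be unimprovable. Define $a=a(M):V\to\mathbb Z_+$ by letting $a_v$ be the least loss of a modification of $M$ that misses $v$. The *toll* of a walk $v_0,\dots,v_s$ (where $s\ge0$) is the largest of the numbers

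$$a_{v_s},\qquad a_{v_{i-1}}+a_{v_i}-w_{v_{i-1}v_i}\quad(1\le i\le s).$$

Let $q_v$ be the least toll of a walk starting at $v$. Then $0\le q_v\le a_v$, and we put

$$(8)\qquad y_v=a_v-q_v .$$

Thus $y$ depends on $M$ only through $a$. The *cone* $G^a$ arises from $G$ by adding a vertex $z$, joined to each $v$ by an edge of weight $a_v$.

THEOREM 1. *Let* $M$ *be an unimprovable matching in a connected locally finite graph* $G$ *with weights in* $\mathbb Z_+$, *and let* $a=a(M)$. *Then the function* (8), *extended by* $y_z=0$, *certifies* $M$ *in* $G^a$. *In particular it certifies* $M$ *in* $G$.

PROOF. Suppose first that $G$ is finite. For each $v$ let $N_v$ be a matching that misses $v$ and has loss $a_v$. Then $M$ and all the matchings $N_v+zv$ have maximum weight in $G^a$. By (7), one function $y'$ certifies them all. In this part of the proof, $r$ and $G^a_k$ refer to $y'$.

Since $M$ misses $z$, we have $y'_z=0$. Put $q'_v=a_v-y'_v=r_{zv}$. By (C2), $0\le q'_v\le a_v$. For each edge $uu'$ of $G$,

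$$(9)\qquad a_u+a_{u'}-w_{uu'}=q'_u+q'_{u'}-r_{uu'} .$$

It suffices to prove that $q=q'$.

Assume that some walk from $v$ has toll less than $k=q'_v$. At its last vertex we have $q'\le a<k$. So the walk contains an edge $uu'$ with $q'_u\ge k>q'_{u'}$. For this edge the left side of (9) is less than $k$, whence $r_{uu'}>q'_{u'}=r_{zu'}$. Also $r_{zu}>r_{zu'}$. The path $z,u,u'$ now contradicts (6) for the edge $zu'$. Hence $q_v\ge q'_v$.

For the reverse inequality put $k=q'_v+1$, and let $Z$ be the component of $z$ in $G^a_k$. By (6), $v\notin Z$. The restrictions of $M$ and of $N_v+zv$ to $G^a_k$ both miss $z$. By (C3), both $M$ and $N_v$ therefore match $Z-z$ perfectly within itself.

Let $Q$ be the component of $v$ in $M\triangle N_v$. It is a path, possibly of length 0, from $v$ to a vertex $p$ missed by $M$ or by $N_v+zv$. It cannot enter $Z$, so $q'_u\le q'_v$ for all $u$ on $Q$. By (C1), $a_p=q'_p\le q'_v$. For an edge $uu'$ of $Q$, (6) and the path $u,z,u'$ give $r_{uu'}\ge\min(q'_u,q'_{u'})$, so that (9) is at most $q'_v$. Thus $Q$ has toll at most $q'_v$. This settles the finite case.

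If $G$ is infinite, exhaust $V$ by finite sets $V_1\subseteq V_2\subseteq\cdots$ which no edge of $M$ leaves. The restriction of $M$ has maximum weight in the subgraph induced by $V_n$. Let $a^n,q^n,y^n$ be the functions computed in that subgraph.

We have $a^n_v\ge a_v$, with equality once $V_n$ contains all edges changed by a best modification for $v$. Tolls are monotone in $a$, and $q_v$ is attained by a finite walk. So $q^n_v\ge q_v$, again with equality for large $n$. Hence $y^n_v=y_v$ for large $n$.

A violation of (C1), (C2) or (C3) in $G^a$ involves only finitely many vertices and edges. For (C3) these are a path between two missed vertices and the edges of $M$ at its ends. The violation would therefore occur in one of the finite cones, which is impossible. □

We can now prove (1.3), in a more precise form.

THEOREM 2. *Let* $G$ *be a locally finite graphing, let* $w:E\to\mathbb Z_+$ *be Borel, and suppose* $\nu<\infty$. *Then*

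$$(10)\qquad \nu=\max\{wx\mid x\in P\}=\text{the minimum cost of a cover},$$

*and the minimum is attained by the nested cover determined by a Borel function* $y:V\to\mathbb Z_+$.

*This* $y$ *can be chosen canonically. There is a Borel function* $a$ *such that every almost surely unimprovable random matching* $M$ *with* $wM<\infty$ *has* $wM=\nu$ *and, almost surely,* $a(M)=a$. *The function* $y$ *is obtained from* $a$ *by* (8).

PROOF. Let $M$ and $M'$ be almost surely unimprovable random matchings of finite weight, taken independently. Let $y$ and $q$ be computed from $a(M)$. At this stage they are random, and so are the graphs $G_k$. By theorem 1 and lemma 2,

$$wM'\le c(y)=wM .$$

By symmetry $wM'=wM$. So, by lemma 2, $y$ almost surely certifies $M'$ in $G$.

We claim that $y$ almost surely certifies $M'$ even in the cone $G^{a(M)}$ over each component. In this cone $r_{zv}=q_v$. So the only condition left to check is that $M'\cap G_k$ misses no vertex of a component $C$ of $G_k$ containing some $v$ with $q_v\ge k$.

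By theorem 1, $M\cap G_k$ misses no vertex of such a $C$, since it already misses $z$. Hence $C$ is infinite or has even size. If $C$ is infinite, the last assertion of lemma 2 applies to $M'$. If $|C|$ is even, then $M'\cap G_k$ misses an even number of its vertices, and by (C3) this number is 0. The claim follows.

By (5), $M'$ is unimprovable in the cone. If $N$ is a modification of $M'$ in $G$ that misses $v$, then $N+zv$ has no positive gain, so the loss of $N$ is at least $a(M)_v$. Thus $a(M')\ge a(M)$, and by symmetry

$$(11)\qquad a(M')=a(M)\quad\text{almost surely.}$$

Now take $M$ from lemma 1, and let $M'$ be an independent copy. Two independent random variables that are almost surely equal are almost surely constant. So $a(M)$ agrees almost surely with a Borel function $a:V\to\mathbb Z_+$, namely its expectation, redefined as 0 on a null set. By (11), the same $a$ serves for every other $M'$.

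The function $y$ obtained from $a$ by (8) is Borel and integer-valued, and $c(y)=wM\le\nu$. The function $x_e=\Pr[e\in M]$ belongs to $P$, and $wx=wM$. On the other hand, $P$ contains all Borel matchings, so by (4) every cover costs at least $\sup_{x\in P}wx\ge\nu$. Hence $c(y)=wM=\nu$, and (10) follows. □

For $w\equiv1$ we obtain the Tutte–Berge formula for graphings:

$$\nu=\min_S\ \tfrac12\big(1+\mu(S)-o(S)\big).$$

Here $S$ ranges over the Borel sets, and $o(S)$ is the integral of $1/|C(v)|$ over those $v\notin S$ whose component $C(v)$ in $G-S$ is finite and odd.

We also obtain the analogue of (1.1): *if the average degree is finite, then* $P$ *is the closed convex hull of the Borel matchings in* $L^2(E)$. Otherwise some $w\in L^2(E)$ would strictly separate a point of $P$ from the matchings. All these functions are bounded by 1, so after approximating and scaling we may take $w$ bounded and integer-valued. Its positive part then contradicts (10).

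Two differences from the finite theorem cannot be avoided, as a standard example shows (compare LACZKOVICH [11]). Let $V=\mathbb R/\mathbb Z$, join $v$ to $v+\alpha$ for a fixed irrational $\alpha$, and let $w\equiv1$. All components are two-way infinite paths and $x\equiv\frac12$ lies in $P$, so $\nu=\frac12$.

First, no Borel matching attains $\nu$. If one did, the set of $v$ matched to $v+\alpha$ would have measure $\frac12$ and would be invariant, up to a null set, under the ergodic rotation by $2\alpha$.

Secondly, no cover whose classes are all finite attains $\nu$. Equality in (4) for $x\equiv\frac12$ would force, almost everywhere, that each edge is covered exactly once and that each class induces a path of even length. These paths, together with the two-edge paths centred at the vertices with $y_v=1$, would partition the edges. Taking every second edge of each path, in the direction of rotation, would give a Borel matching of weight $\frac12$. In particular the vertex variables alone do not suffice, although the graph has no circuits.

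## 4. PERIODIC GRAPHS

Because the dual solution of theorem 2 is canonical, it respects symmetries. This leads back to finite systems of inequalities.

Let $H$ be a finite graph and $\Gamma$ a countable group. Give each ordered edge a label $\varphi(u,v)\in\Gamma$, with $\varphi(v,u)=\varphi(u,v)^{-1}$. The *covering graph* $H^\varphi$ has vertex set $V(H)\times\Gamma$, and $(u,g)$ is joined to $(v,g\varphi(u,v))$. The group acts on $H^\varphi$ by left multiplication.

A $\Gamma$-invariant probability distribution on the matchings of $H^\varphi$ has a *density vector* $x\in\mathbb R^{E(H)}$, where $x_e$ is the probability of any given lift of $e$. The density vectors form a compact convex set.

For a connected nonempty $F\subseteq E(H)$, all components of the lift of $F$ have the same size $s(F)\le\infty$. Put $b(F)=|V(F)|\,\gamma(s(F))$.

THEOREM 3. *For finite* $H$ *and countable* $\Gamma$, *the density vectors are exactly the solutions of*

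$$(12)\qquad x\ge0,\qquad\sum_{e\ni v}x_e\le1\quad(v\in V(H)),\qquad\sum_{e\in F}x_e\le b(F)\quad(F\text{ connected}).$$

*For each* $w\in\mathbb Z^{E(H)}$, *the dual of the problem of maximizing* $\sum_e w_ex_e$ *subject to* (12) *has an integer optimum whose sets* $F$ *are nested.*

PROOF. Density vectors clearly satisfy the first two conditions, and these imply the third when $s(F)=\infty$. If $s(F)$ is finite, a component of the lift contains $s(F)/|V(F)|$ lifts of each edge of $F$, and at most $\lfloor s(F)/2\rfloor$ edges of any matching. So (12) holds.

Let $w$ be integer-valued. We may assume $w\ge0$: replace negative weights by 0, and afterwards delete the lifts of those edges from the matching.

Take a free measure-preserving right action of $\Gamma$ on a standard probability space $X$, for instance a Bernoulli shift. Join $(u,\xi)$ to $(v,\xi\varphi(u,v))$ by an edge of weight $w_{uv}$. This defines a graphing on $V(H)\times X$. For each $\xi$, the map $(v,g)\mapsto(v,\xi g)$ identifies $H^\varphi$ with a union of its components.

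Pull back the random matching of lemma 1 along this map, taking distinct components independently, and average over $\xi$. The result is an invariant distribution on the unimprovable matchings of $H^\varphi$. Let $x^*$ be its density vector. By invariance, this distribution can be carried back to each orbit, independently of the choice of $\xi$ in the orbit.

Apply theorem 2 to the random matching so obtained. The canonical value $a_{(v,\xi)}$ depends only on $v$. Hence so does $y_{(v,\xi)}$, which we write as $y_v$. Let $t_F$ be the number of $k\ge1$ for which $F$ is the edge set of a component of

$$\{uv\in E(H)\mid w_{uv}-y_u-y_v\ge k\}.$$

Then $(y,t)$ is an integer nested feasible solution of the dual problem. Multiplying the equation $c(y)=wM$ by $|V(H)|$ gives

$$\sum_vy_v+\sum_Ft_F\,b(F)=\sum_ew_ex^*_e .$$

So both $(y,t)$ and $x^*$ are optimal. Since every integer objective is maximized over (12) by a density vector, the two convex sets coincide. □

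For trivial $\Gamma$, theorem 3 is (1.2). If the labels are free generators, (12) describes the fractional matching polytope. Other labellings give polytopes in between. For example, a triangle whose labels multiply to an element of order 3 has $b(F)=\frac43$. Totally dual integral systems of a related intermediate kind were found for restricted 2-matchings by PAP [13].
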